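# Covert Communication Over Additive-Noise Channels With a Key of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be sent covertly in $n$ uses of an additive-noise channel when the receiver and the eavesdropper observe the same output and the secret key takes a fixed number $K$ of values. Encoders are deterministic, the divergence from pure noise is at most $\Delta$, and the average error probability is at most $\epsilon$. For log-concave noise with unbounded support, under two regularity conditions and for every sufficiently large $K$, there are exactly four possibilities: the message length is bounded, or it grows like $\ln n$, $n^{1/3}$, or $\sqrt n$. Only exponential noise keeps the square-root law, and we find its exact constant for every $(\Delta,\epsilon,K)$. Every other discontinuous density in the class obeys a cube-root law, whose constant we find for large $K$ and small $\epsilon$. All these discontinuous densities share one sharp threshold on the number of keys, which is close to $2/(9\epsilon\Delta)$ for small $\epsilon$ and $\Delta$.

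## I. Introduction

In covert communication, a sender delivers a message while an eavesdropper remains unable to tell the channel output from noise. Bash, Goeckel, and Towsley [1] showed that, over Gaussian channels, the length of such a message grows like the square root of the number $n$ of channel uses. Che, Bakshi, and Jaggi [2] obtained this law without a secret key, on binary symmetric channels with a noisier eavesdropper. Exact constants were found by Wang, Wornell, and Zheng [3] and by Bloch [4].

The key length is well understood on the scale $\sqrt n$. Roughly, a key of that order is needed when the eavesdropper has the better channel, and none when the receiver does [4], [5]. Tahmasbi and Bloch [6] determined the second-order term of the message length, but not that of the key length.

Bouette, Luzzi, and Wang [7] treated the boundary case in which both parties see the same output of an additive-noise channel. They bounded the square-root constant by $\sqrt{2\,\mathrm{Var}[\ln p_Z(Z)]}$, where $p_Z$ is the noise density, and gave conditions for equality. Their codes use $O(n)$ nats of key, or $o(\sqrt n)$ nats for Gaussian and exponential noise.

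We ask what remains possible in their model if the key does not grow at all. We know of no earlier treatment of this question. For log-concave noise satisfying Assumption 1 below, and any sufficiently large fixed number $K$ of keys, the answer is as follows.

| Noise density | Example | Largest message length |
|---|---|---|
| continuous, no exponential tail | Gaussian | $O(1)$ |
| continuous, with an exponential tail | Laplace | $\Theta(\ln n)$ |
| discontinuous, not exponential | half-Gaussian | $\Theta(n^{1/3})$ |
| exponential | exponential | $\Theta(\sqrt n)$ |

For the last two rows we find the exact threshold on $K$. For the last row we find the exact constant at every $K$. It follows that any unbounded key length, however slowly growing, attains the constant $\sqrt2$ of [7], and that no bounded length does. For the third row we find the constant in the limit where $n\to\infty$, then $K\to\infty$, and then the error probability vanishes.

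The threshold comes from the following observation. For one-sided log-concave noise, the likelihood ratios of all codewords are increasing functions of the output. Harris's inequality [8], [9] then shows that no codebook does better than one with independent likelihood ratios. For exponential noise we sharpen this comparison until it is tight.

The other tools are borrowed. We use Esseen's concentration inequality [10], an inequality of Carlson's type [11], pulse-position modulation [12], [6], and the soft-covering argument of Hou and Kramer [13]. The use of all-zero codewords under an average error criterion comes from [6] and [14]. Our input distribution for exponential noise is Verdú's [15]. A finite-blocklength analysis of that channel without covertness is in [16].

Section II describes the model. Section III proves the upper bounds, and Section IV constructs matching codes. Section V gives examples, Section VI estimates the threshold, and Section VII lists what is left open.

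## II. Problem Setup

Bold letters denote vectors, with $|\mathbf x|=\sum_i|x_i|$ and $\|\mathbf x\|^2=\sum_i x_i^2$. We write $\Rightarrow$ for convergence in distribution and $\zeta$ for a standard Gaussian random variable. Information is measured in nats.

The channel is
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,\tag{1}$$
where the $Z_i$ are i.i.d. with density $p_Z$ and independent of the input. Let $Q$ be the law of $\mathbf Z$. The message and the key are independent and uniform on sets of sizes $M$ and $K$. A code assigns a codeword $\mathbf x_j$ to each of the $N=MK$ pairs $j=(m,k)$. The receiver knows the key, and the eavesdropper knows only the code.

A code is *admissible* if its average error probability is at most $\epsilon\in(0,1)$ and
$$D(P_{\mathbf Y}\|Q)\le\Delta,\tag{2}$$
where $\Delta>0$. Let $A_n=A_n(\Delta,\epsilon,K)$ be the supremum of $\ln M$ over admissible codes of length $n$ with $K$ keys.

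**Assumption 1.**

1. The density equals $e^{-\phi}$ on $\mathcal S$ and vanishes elsewhere, where $\mathcal S$ is $\mathbb R$ or $(0,\infty)$ and $\phi$ is convex.
2. The right derivative $\phi'$ satisfies $J=\mathbb E[\phi'(Z)^2]<\infty$.
3. We have $|\phi'(z)|=O(\phi(z))$ as $|z|\to\infty$ in $\mathcal S$.

Up to translation and reflection, part 1 covers all log-concave noise with unbounded support. With bounded support, (2) permits only the zero codeword. For the same reason, (2) forces all inputs to be nonnegative when $\mathcal S=(0,\infty)$, and we then consider only such inputs.

Put $b=p_Z(0^+)$ if $\mathcal S=(0,\infty)$, and $b=0$ otherwise. Thus $b$ is the size of the jump of the density, and $\mathbb E[\phi'(Z)]=b$. Put $\sigma^2=\mathrm{Var}[\phi'(Z)]$, which vanishes exactly for exponential noise. The noise has an *exponential tail* if $\phi'$ stays bounded toward at least one infinite end of $\mathcal S$.

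Define
$$\ell_x(y)=\frac{p_Z(y-x)}{p_Z(y)},\qquad \xi_x(z)=\phi(z+x)-\phi(z),\qquad \mu(x)=\mathbb E[\xi_x(Z)].$$
A codeword $\mathbf x$ has likelihood ratio $\ell_{\mathbf x}(\mathbf y)=\prod_i\ell_{x_i}(y_i)$. When $\mathbf x$ is sent, the logarithm of this ratio is $S_{\mathbf x}=\sum_i\xi_{x_i}(Z_i)$, with mean $\mu(\mathbf x)=\sum_i\mu(x_i)$.

**Lemma 1.** *Under Assumption 1, the following hold.*

1. *The function $\mu$ is continuous, and $\mu(x)=bx+o(x)$ as $x\to0$. On bounded sets, $\mathbb E[\xi_x(Z)^2]=O(x^2)$ and, if $b=0$, also $\mu(x)=O(x^2)$.*
2. *If $\sigma>0$, $\max_i|x_i|\to0$, and $\sigma^2\|\mathbf x\|^2\to\nu<\infty$, then $S_{\mathbf x}-\mu(\mathbf x)\Rightarrow\sqrt\nu\,\zeta$.*
3. *If $\sigma>0$ and $Z'$ is an independent copy of $Z$, there is $c>0$ such that, for all inputs $x$,*
$$\mathbb E\min\{1,(\xi_x(Z)-\xi_x(Z'))^2\}\ge c\min\{1,x^2\}.$$
4. *If $b>0$, then as $x,x'\downarrow0$,*
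$$\mathrm{Cov}(\ell_x(Z),\ell_{x'}(Z))=(b+o(1))\min\{x,x'\},\qquad \mathbb E[e^{\xi_x(Z)}]=1+\mu(x)+O(x^2).$$

The proof is in Appendix A.

Let $W=N^{-1}\sum_j\ell_{\mathbf x_j}$ be the density of $P_{\mathbf Y}$ with respect to $Q$. We use the identity
$$w\ln w=\int_0^\infty\big(e^{-uw}-1+w(1-e^{-u})\big)\frac{du}{u^2},$$
whose integrand has the sign of $w-1$. Since $\mathbb E_Q[W]=1$, it gives
$$D(P_{\mathbf Y}\|Q)=\int_0^\infty\big(\mathbb E_Q[e^{-uW}]-e^{-u}\big)\frac{du}{u^2}.\tag{3}$$
This integrand is nonnegative by Jensen's inequality. The success probability of maximum-likelihood decoding is
$$P_{\rm c}=\frac1N\sum_k\mathbb E_Q\big[\max_m\ell_{\mathbf x_{m,k}}\big]=\int_0^\infty\sum_kQ\big\{\max_m\ell_{\mathbf x_{m,k}}>Nt\big\}\,dt.\tag{4}$$

We now define the limiting forms of (3) and (4). For a random variable $V$ with values in $[0,\infty)$, put
$$\pi_V=\mathbb P\{V=0\},\qquad \psi_V(u)=\mathbb E\Big[\frac{1-e^{-uV}}V;V>0\Big],\qquad \Lambda_V(t)=\mathbb E\Big[\frac1V;V>t\Big].$$
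For $\theta\ge0$, let $G_\theta=e^{\theta\zeta-\theta^2/2}$ and
$$\mathsf D(V,\theta)=\int_0^\infty\Big(\mathbb E\big[e^{-u\pi_V-\psi_V(u)G_\theta}\big]-e^{-u}\Big)\frac{du}{u^2},\tag{5}$$
$$\mathsf C(V,\theta)=K\int_0^\infty\Big(1-\mathbb E\big[e^{-\Lambda_V(t)G_\theta/K}\big]\Big)\,dt.\tag{6}$$
In this limit, the numbers $\ell_{\mathbf x_j}/N$ become the points of a Poisson process with random intensity $G_\theta v^{-1}P_V(dv)$. Finally, let
$$\Delta_0(\epsilon,K)=\inf\{\mathsf D(V,0):\ \mathsf C(V,0)\ge1-\epsilon\},\tag{7}$$
$$\theta^*(\Delta,\epsilon,K)=\sup\{\theta:\ \mathsf D(V,\theta)\le\Delta\text{ and }\mathsf C(V,\theta)\ge1-\epsilon\text{ for some }V\},\tag{8}$$
with $\sup\emptyset=0$. Neither quantity involves the noise. Section VI shows that $0<\Delta_0<\infty$ and that $\Delta_0\to0$ as $K\to\infty$.

## III. Upper Bounds on the Message Length

### A. One-sided noise

**Theorem 1.** *Let the noise be log-concave with $\mathcal S=(0,\infty)$.*

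1. *If $\Delta<\Delta_0(\epsilon,K)$, then $\sup_nA_n<\infty$.*
2. *If the noise is exponential, then $\limsup_nA_n/\sqrt n\le\theta^*(\Delta,\epsilon,K)$.*

Scaling the noise does not change $A_n$, so exponential noise will always have mean one. In that case $\ell_{\mathbf x}(\mathbf y)=e^{|\mathbf x|}\mathbf 1\{\mathbf y>\mathbf x\}$, with the inequality taken coordinatewise, and $S_{\mathbf x}=|\mathbf x|$.

The proof uses two lemmas. The first holds whenever part 1 of Assumption 1 does.

**Lemma 2.** *Let $\mathbf X$ be the transmitted codeword of an admissible code, and let $S=S_{\mathbf X}$. For every $T>0$,*
$$\mathbb E[(S-\ln N)^+]\le\Delta+1,\qquad \mathbb P\{S\ge\ln M-T\}\ge1-\epsilon-e^{-T}.\tag{9}$$
*Moreover, $\mathbb P\{\max_i\phi(Y_i)>4\ln n\}=O(1/\ln n)$, uniformly over admissible codes.*

*Proof.* We have $e^S/N\le W(\mathbf Y)$ and $w\ln w\ge-1$, which gives the first bound. For each key the decoding sets are disjoint. Hence the probability of decoding correctly while $S<\ln M-T$ is at most $N^{-1}KMe^{-T}=e^{-T}$, which gives the second.

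A log-concave density satisfies $\int\sqrt{p_Z}<\infty$. By Markov's inequality, the last event $E$ in the lemma therefore has $Q(E)=O(1/n)$. Data processing gives $P_{\mathbf Y}(E)\ln(1/Q(E))\le\Delta+\ln2$. ∎

Harris's inequality [8], [9] states that $\mathbb E[f_1f_2]\ge\mathbb E[f_1]\,\mathbb E[f_2]$ for bounded, coordinatewise nonincreasing functions of independent real random variables.

**Lemma 3.** *Let the noise be as in Theorem 1, and let $g:[0,\infty)\to[0,1]$ be nondecreasing with $g(0)=0$. For finitely many codewords $\mathbf x_j$, put $f_j=g(\ell_{\mathbf x_j}/N)$ and $a_j=\mathbb E_Q[f_j]$. Let $\eta\in(0,1)$.*

1. *If all $a_j\le\eta$, then*
$$\mathbb E_Q\prod_j(1-f_j)\ge\exp\Big(-\frac{\sum_ja_j}{1-\eta}\Big).$$
2. *If the noise is exponential, $n\ge2$, all $|\mathbf x_j|\ge s>0$, and all $e^sa_j\le\eta$, then*
$$\mathbb E_Q\prod_j(1-f_j)\ge\mathbb E_Q\exp\Big(-\frac{\hat G\sum_ja_j}{1-\eta}\Big),\qquad \hat G=e^s\big((1-s/|\mathbf Y|)^+\big)^{n-1}.$$

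*Proof.* For $x\ge0$, convexity of $\phi$ makes $\ell_x$ nondecreasing. So each $1-f_j$ is nonnegative and nonincreasing. Part 1 follows from Harris's inequality and $\ln(1-a)\ge-a/(1-a)$.

For part 2, let $\mathbf x_j'=s\mathbf x_j/|\mathbf x_j|$ and $f'_j=a_j\ell_{\mathbf x'_j}$. Note that $f_j=a_j\ell_{\mathbf x_j}$, that $\mathbf x'_j\le\mathbf x_j$, and that $0\le f_j'\le\eta$. For every bounded nonincreasing $h$,
$$\mathbb E_Q[hf_j]=a_j\mathbb E[h(\mathbf Z+\mathbf x_j)]\le a_j\mathbb E[h(\mathbf Z+\mathbf x'_j)]=\mathbb E_Q[hf'_j].$$
Taking $h$ to be the product of the other factors, we can replace the $f_j$ by the $f'_j$ one at a time without increasing the expected product. Thus
$$\mathbb E_Q\prod_j(1-f_j)\ge\mathbb E_Q\exp\Big(-\frac{\sum_jf_j'}{1-\eta}\Big).$$
Under $Q$, given $|\mathbf Y|$, the vector $\mathbf Y$ is uniform on a simplex. Hence the conditional mean of $f'_j$ given $|\mathbf Y|$ is $a_j\hat G$. Conditional Jensen's inequality completes the proof. ∎

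We apply this lemma to
$$g_u(v)=1-e^{-uv}\qquad\text{and}\qquad g^t(v)=\mathbf 1\{v>t\},\qquad u,t>0.\tag{10}$$
For both functions, $\tilde g(v)=g(v)/v$, extended continuously to $v=0$, is bounded. Hence $a_j=O(1/N)$ uniformly in $j$.

*Proof of Theorem 1.* Take any sequence of admissible codes with $M\to\infty$, and put $V_M=e^S/N$. By (9) these variables are tight, so along a subsequence $V_M\Rightarrow V$. A change of measure gives
$$\sum_ja_j=\mathbb E[\tilde g(V_M)].\tag{11}$$
For $g_u$, this tends to $u\pi_V+\psi_V(u)$. For $g^t$, it equals $\Lambda_{V_M}(t)$, which tends to $\Lambda_V(t)$ unless $t$ is an atom of $V$.

With $g=g_u$ we have $\prod_j(1-f_j)=e^{-uW}$. Part 1 of Lemma 3, (3), and Fatou's lemma give $\mathsf D(V,0)\le\Delta$.

Next apply the same part with $g=g^t$ to the codewords of each key. Concavity of $1-e^{-x}$ gives, for almost every $t$,
$$\limsup\sum_kQ\big\{\max_m\ell_{\mathbf x_{m,k}}>Nt\big\}\le K\big(1-e^{-\Lambda_V(t)/K}\big).\tag{12}$$
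The sum on the left is at most $\min\{K,\Lambda_{V_M}(t)\}$, and $\int_T^\infty\Lambda_{V_M}\le\mathbb P\{V_M>T\}$. Tightness therefore lets us pass to the limit in (4), which gives $\mathsf C(V,0)\ge1-\epsilon$. Thus $\Delta\ge\Delta_0$, proving part 1.

For part 2, let $0<\theta<\theta'<\limsup_nA_n/\sqrt n$. Take admissible codes with $n\to\infty$, $\ln M\ge\theta'\sqrt n$, and $V_M\Rightarrow V$. Put $s=\theta\sqrt n$. Under $Q$, the central limit theorem gives
$$\ln\hat G=s\,\frac{|\mathbf Y|-n}{|\mathbf Y|}-\frac{\theta^2}2+o_{\mathbb P}(1)\ \Rightarrow\ \ln G_\theta.$$

Choose $\delta_n\to0$, with $\delta_n\ge1/n$, so slowly that $\mathbb P\{V_M\le\delta_n\}\to\pi_V$. Call a codeword *light* if $e^{|\mathbf x|}\le N\delta_n$, and *heavy* otherwise. For large $n$, heavy codewords have $|\mathbf x|\ge s$. Also $e^s\max_ja_j\to0$. So part 2 of Lemma 3 applies to the heavy codewords, with $\eta\to0$.

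For $g_u$, Harris's inequality separates the light factors from the heavy ones. By Jensen's inequality, the light factors contribute at least $e^{-u\pi_V}+o(1)$. The heavy part of (11) tends to $\psi_V(u)$. Hence
$$\liminf\mathbb E_Q[e^{-uW}]\ge\mathbb E\big[e^{-u\pi_V-\psi_V(u)G_\theta}\big].$$
For $g^t$, light codewords eventually have $f_j=0$, and (12) holds with right-hand side $K(1-\mathbb E[e^{-\Lambda_V(t)G_\theta/K}])$. Integrating as before, we get $\mathsf D(V,\theta)\le\Delta$ and $\mathsf C(V,\theta)\ge1-\epsilon$. Thus $\theta\le\theta^*$. ∎

### B. Non-exponential noise

For $b,\sigma>0$ and $K\ge3$, define
$$\bar A_n(K)=\left(\frac{9b^2}{8\sigma^2}\,n\Delta\,\frac{(\ln K)^2}{\ln\ln K}\right)^{1/3}.\tag{13}$$

**Theorem 2.** *Let Assumption 1 hold, and let the noise be non-exponential.*

1. *If $b=0$, then $A_n=O(\ln n)$ for every $K$. If in addition there is no exponential tail, then $A_n=O(1)$.*
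2. *If $b>0$, then $A_n=O(n^{1/3})$ for every $K$, and*
$$\limsup_{K\to\infty}\ \limsup_{n\to\infty}\frac{A_n(\Delta,\epsilon,K)}{\bar A_n(K)}\le(1-\epsilon)^{-2/3}.$$

We need two inequalities. Esseen's inequality [10] states that, for independent $U_i$ with independent copies $U_i'$ and an absolute constant $C_0$,
$$\sup_a\mathbb P\Big\{a\le\sum_iU_i\le a+1\Big\}\le C_0\Big(\sum_i\mathbb E\min\{1,(U_i-U_i')^2\}\Big)^{-1/2}.\tag{14}$$
Second, let $F\ge0$ on $(0,\infty)$ and $a>0$. Applying the Cauchy–Schwarz inequality to $F(t)(1-t/a)^+$ gives
$$\int F\le\Big(\frac a3\int F^2\Big)^{1/2}+\int F(t)\min\{1,t/a\}\,dt.\tag{15}$$
The choice $a=3\int tF/\int F$ yields the Carlson-type inequality
$$\Big(\int F\Big)^3\le\frac98\int F^2\int2tF(t)\,dt.\tag{16}$$

*Proof of Theorem 2.* Fix $0<\eta<(1-\epsilon)/4$ and $T=\ln(1/\eta)$. Constants below may depend on the noise and on $\Delta,\epsilon,K,\eta$, but not on $n$ or the code.

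Call a codeword $\mathbf x$ of an admissible code *good* if
$$\mathbb E[(S_{\mathbf x}-\ln N)^+]\le(\Delta+1)/\eta,\tag{17}$$
$$\mathbb P\{S_{\mathbf x}\ge\ln M-T,\ \max_i\phi(x_i+Z_i)\le4\ln n\}\ge\eta.\tag{18}$$
By Lemma 2, for large $n$ the fraction $q$ of good codewords is at least $1-\epsilon-4\eta$.

For a good codeword, $S_{\mathbf x}$ lies in $[\ln M-T,\ \ln N+2(\Delta+1)/\eta^2]$ with probability at least $\eta/2$. This interval has fixed length because $K$ is fixed. So some unit interval has probability at least a constant $c_0>0$. By (14) and part 3 of Lemma 1,
$$\sum_i\min\{1,x_i^2\}=O(1).\tag{19}$$

For $0<h\le1$, form $\mathbf x'$ by setting to zero the entries with $|x_i|>h$. There are $O(h^{-2})$ such entries. On the event in (18), each contributes at most $4\ln n-\inf\phi$ to $S_{\mathbf x}$. Also $\mathrm{Var}[S_{\mathbf x'}]=O(1)$, by (19) and Lemma 1. Chebyshev's inequality and (18) now give
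$$\ln M\le\mu(\mathbf x')+O(h^{-2}\ln n).\tag{20}$$

*The case $b=0$.* Take $h=1$. Then $\mu(\mathbf x')=O(\|\mathbf x'\|^2)=O(1)$, so $\ln M=O(\ln n)$.

Suppose there is no exponential tail. The function $\xi_x$ is monotone, and $|\xi_x'(z)|=|\phi'(z+x)-\phi'(z)|$ tends to infinity as $|x|\to\infty$, uniformly on compact subsets of $\mathcal S$. Since $p_Z$ is bounded, $\sup_a\mathbb P\{a\le\xi_x(Z)\le a+1\}\to0$. Adding independent terms cannot increase this supremum, and for $S_{\mathbf x}$ it is at least $c_0$. Hence the entries of good codewords are uniformly bounded. By (19) and Lemma 1, $S_{\mathbf x}$ then has bounded mean and variance, and (18) gives $\ln M=O(1)$.

*The case $b>0$.* Take $h=n^{-1/10}$, so that (20) becomes
$$\ln M\le(b+o(1))|\mathbf x'|+o(n^{1/3}).\tag{21}$$
Let $\nu_K$ be the limit superior, as $n\to\infty$, of the supremum of $\sigma^2\|\mathbf x'\|^2$ over good codewords of admissible codes. It is finite by (19).

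Let $\bar X$ be a uniformly chosen entry of the transmitted codeword $\mathbf X$. As in [3], [7], the chain rule and convexity give $D(P_{\bar X+Z}\|P_Z)\le\Delta/n$. Put
$$r(y)=\mathbb E[\ell_{\bar X}(y)],\qquad \bar F(y)=\mathbb P\{y<\bar X\le h\}.$$
For $0<y\le h$ we have $\ell_x(y)\le(1+Cx)\mathbf 1\{x<y\}$ for a constant $C$, because $\phi'\le\phi'(1)$ on $(0,1]$. Therefore
$$1-r(y)\ge\bar F(y)-C\int\bar F\ge\bar F(y)-C\sqrt h\,\|\bar F\|_{L^2}.$$
So the norm of $(1-r)^+$ in $L^2(0,h)$ is at least $(1-Ch)\|\bar F\|_{L^2}$. Since $r\ln r-r+1\ge((1-r)^+)^2/2$, we obtain
$$n\int\bar F^2\le2\Delta/b+o(1).\tag{22}$$

Let $F(y)=\mathbb P\{\mathbf X\text{ is good},\ y<\bar X\le h\}$, so that $F\le\bar F$. By (21) and the definition of $\nu_K$,
$$n\int F\ge q\,\frac{\ln M-o(n^{1/3})}{b+o(1)},\qquad n\int2yF(y)\,dy\le q\,\frac{\nu_K+o(1)}{\sigma^2}.$$
Inserting these bounds and (22) into (16) gives
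$$\limsup_{n\to\infty}\frac{A_n^3}n\le\frac{9b^2\Delta\,\nu_K}{4\sigma^2(1-\epsilon-4\eta)^2}.\tag{23}$$
In particular, $A_n=O(n^{1/3})$.

It remains to bound $\nu=\nu_K$, which we may assume positive. Take a sequence of good codewords with $\sigma^2\|\mathbf x'\|^2\to\nu$. Write $S_{\mathbf x}=U+U'$, where $U=S_{\mathbf x'}-\mu(\mathbf x')$. The two terms are independent, and $U\Rightarrow\sqrt\nu\,\zeta$ by Lemma 1.

Choose $c_1>0$, depending only on $\eta$, with $\mathbb P\{\zeta>c_1\}<\eta/2$. By (18), eventually $\mathbb P\{U'\ge\ln M-T-c_1\sqrt\nu\}\ge\eta/2$. Then (17) gives
$$\frac\eta2\sqrt\nu\ \mathbb P\Big\{\zeta>c_1+1+\frac{T+\ln K}{\sqrt\nu}\Big\}\le\frac{\Delta+1}\eta.$$
The left side increases with $\nu$. At $\nu=(1+\eta)(\ln K)^2/(2\ln\ln K)$ it equals $(\ln K)^{\eta/(1+\eta)+o(1)}$, which diverges as $K\to\infty$. So $\nu_K$ is below this value for large $K$. Substituting in (23) and letting $\eta\downarrow0$ completes the proof. ∎

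## IV. Tightness of the Upper Bounds

**Theorem 3.** *For exponential noise and all $\Delta>0$, $\epsilon\in(0,1)$, and $K\ge1$,*
$$\lim_{n\to\infty}\frac{A_n(\Delta,\epsilon,K)}{\sqrt n}=\theta^*(\Delta,\epsilon,K).$$
*This limit is finite. It is positive if and only if $\Delta>\Delta_0(\epsilon,K)$.*

**Theorem 4.** *Let Assumption 1 hold, and let the noise be non-exponential.*

1. *If $b=0$ and there is an exponential tail, then $A_n=\Theta(\ln n)$ for every sufficiently large $K$.*
2. *If $b>0$, then $A_n=\Theta(n^{1/3})$ whenever $\Delta>\Delta_0(\epsilon,K)$, and*
$$\liminf_{K\to\infty}\ \liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon,K)}{\bar A_n(K)}\ge1.$$

The proofs use four lemmas. Call $V$ *regular* if its nonzero values lie in a compact set $\mathcal V\subset(0,\infty)$.

**Lemma 4.** *We have $\theta^*>0$ if and only if $\Delta>\Delta_0$. For $0\le\theta<\theta^*$, there is a regular $V$ with*
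$$\mathsf D(V,\theta)<\Delta,\qquad\mathsf C(V,\theta)>1-\epsilon.\tag{24}$$

The proof is in Appendix B.

The next two lemmas construct random codewords whose value of $\mu(\mathbf X)$ is prescribed exactly. For a random codeword $\mathbf X_t$, write $\bar\ell_t(\mathbf y)=\mathbb E[\ell_{\mathbf X_t}(\mathbf y)]$.

**Lemma 5.** *Let Assumption 1 hold with $b>0$, and let $1\le t_n=o(n^{1/3})$. For large $n$ and each $t\in[0,t_n]$, there is a random codeword $\mathbf X_t$ with $\mu(\mathbf X_t)=t$. Uniformly in $t$ and in the realization, $\|\mathbf X_t\|^2=o(1)$ and $\mathrm{Var}_Q[\bar\ell_t]=o(1)$.*

*Proof.* Choose integers $B$ with $t_n^2/B\to0$ and $Bt_n/n\to0$. Let $x$ be the smallest nonnegative solution of $\mu(x)=t/B$. By Lemma 1, it exists and is $O(t_n/B)$.

Take $B$ disjoint blocks of length $\lfloor n/B\rfloor$. In each block, independently, put $x$ in one uniformly chosen position. Set all other entries to zero. Then $\|\mathbf X_t\|^2=O(t_n^2/B)$, and part 4 of Lemma 1 gives
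$$\mathbb E_Q[\bar\ell_t^{\,2}]=\Big(1+\frac{\mathrm{Var}[\ell_x(Z)]}{\lfloor n/B\rfloor}\Big)^B\le e^{O(Bt_n/n)}.\qquad∎$$

**Lemma 6.** *Let Assumption 1 hold with $b>0$. Let $X\ge0$ have a law, depending on $n$, with $\mathrm{Var}[\mu(X)]=O(n^{-1/2})$. Put*
$$n_1=n-\lfloor n^{0.95}\rfloor,\qquad s_n=n_1\mathbb E[\mu(X)],\qquad R_n(\mathbf y)=\prod_{i\le n_1}\mathbb E[\ell_X(y_i)].$$
*For $t\in[s_n+2n^{0.3},\,s_n+4n^{0.3}]$, construct $\mathbf X_t$ as follows. Draw its first $n_1$ entries as independent copies of $X$, conditioned on*
$$E=\Big\{\Big|\sum_{i\le n_1}\mu(X_i)-s_n\Big|\le n^{0.3}\Big\}.$$
*Fill the remaining entries using Lemma 5, so that $\mu(\mathbf X_t)=t$. Then $\mathbb P(E)\to1$ and, uniformly in $t$,*
$$\mathbb E_Q|\bar\ell_t-R_n|\to0,\qquad\mathbb E_Q[\bar\ell_t^{\,2}]\le(1+o(1))\,\mathbb E_Q[R_n^2].\tag{25}$$

*Proof.* Chebyshev's inequality gives $\mathbb P(E)\to1$. The amount to be filled lies in $[0,5n^{0.3}]$, and $(5n^{0.3})^3=o(n^{0.95})$, so Lemma 5 applies. Erasing the filled entries changes the output law by $o(1)$ in total variation, and so does removing the conditioning. This proves the first claim in (25).

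For the second, fix the first $n_1$ outputs. By Minkowski's inequality and Lemma 5, the $L^2$ norm of $\bar\ell_t$ in the remaining outputs is at most $(1+o(1))R_n/\mathbb P(E)$. ∎

**Lemma 7.** *Let $V$ be regular and satisfy (24), and let $M\to\infty$ with $n$. Suppose that for $t=\ln(Nv)$, $v\in\mathcal V$, there are random codewords $\mathbf X_t$ such that, uniformly in $v$:*

1. *$S_{\mathbf X_t}-t\to0$ in probability, and $\mathbb E[e^{S_{\mathbf X_t}}]=O(N)$;*
2. *$\mathbb E_Q|\bar\ell_t-R_n|\to0$ and $\mathbb E_Q[\bar\ell_t^{\,2}]=O(1)$, for some functions $R_n$ with $R_n\Rightarrow G_\theta$ under $Q$.*

*Then an admissible code with $M$ messages and $K$ keys exists for all large $n$.*

*Proof.* Generate the $N$ codewords independently. For each one, draw $V$, and use $\mathbf 0$ if $V=0$ and $\mathbf X_{\ln(NV)}$ otherwise. Let $\mathbf X$ be such a codeword. For $g$ in (10), put
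$$\Theta_n(\mathbf y)=N\,\mathbb E[g(\ell_{\mathbf X}(\mathbf y)/N)]=\mathbb E\big[\ell_{\mathbf X}(\mathbf y)\,\tilde g(\ell_{\mathbf X}(\mathbf y)/N)\big].$$
For the indicator functions in (10), exclude thresholds that are atoms of $V$. Since $e^{S_{\mathbf X}}/N-V\to0$ in probability, a change of measure gives
$$\mathbb E_Q\big|\Theta_n-\mathbb E[\ell_{\mathbf X}\,\tilde g(V)]\big|\le\mathbb E\big|\tilde g(e^{S_{\mathbf X}}/N)-\tilde g(V)\big|\to0.$$
By hypothesis 2, $\Theta_n\Rightarrow\pi_V\tilde g(0)+G_\theta\,\mathbb E[\tilde g(V);V>0]$ under $Q$.

Now average over the codebook. For $g_u$, the mean of $\mathbb E_Q[e^{-uW}]$ is $\mathbb E_Q[(1-\Theta_n/N)^N]$. For $g^t$, the mean of $Q\{\max_m\ell_{\mathbf x_{m,k}}\le Nt\}$ is $\mathbb E_Q[(1-\Theta_n/N)^M]$. Hence the mean integrands of (3) and (4) converge almost everywhere to those of (5) and (6).

The mean of $\mathbb E_Q[W^2]$ is at most
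$$\mathbb E_Q\big[(\mathbb E[\ell_{\mathbf X}])^2\big]+\mathbb E[e^{S_{\mathbf X}}]/N=O(1),$$
and the integrand of (3) is at most $\min\{u^{-2},\mathbb E_Q[W^2]/2\}$. So the mean divergence tends to $\mathsf D(V,\theta)<\Delta$. By Markov's inequality, (2) holds with probability bounded away from zero.

By Fatou's lemma, $\liminf\mathbb E[P_{\rm c}]\ge\mathsf C(V,\theta)>1-\epsilon$. Changing one codeword changes (4) by at most $1/N$, so the Efron–Stein inequality gives $\mathrm{Var}[P_{\rm c}]\le1/N$. Thus $P_{\rm c}\ge1-\epsilon$ with probability tending to one, and some codebook meets both requirements. ∎

*Proof of Theorem 3.* Let $0<\theta<\theta^*$, take $V$ from Lemma 4, and put $\gamma=\theta/\sqrt n$. Let $X$ be zero with probability $1-\gamma$, and otherwise exponential of rate $1-\gamma$. Then $X+Z$ is exponential of rate $1-\gamma$ [15].

Here $\mu(x)=x$, so Lemma 6 applies with $s_n\sim\theta\sqrt n$ and
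$$R_n=(1-\gamma)^{n_1}e^{\gamma\sum_{i\le n_1}Y_i}\Rightarrow G_\theta,\qquad\mathbb E_Q[R_n^2]=\Big(\frac{(1-\gamma)^2}{1-2\gamma}\Big)^{n_1}=O(1).$$
Take $M=\lceil\exp(s_n+3n^{0.3})\rceil$. Since $S_{\mathbf X_t}=t$ exactly, the hypotheses of Lemma 7 hold. Thus $\liminf_nA_n/\sqrt n\ge\theta$.

Together with Theorem 1 and $A_n\ge0$, this identifies the limit. The criterion for positivity is Lemma 4. The limit is at most $\sqrt{2\Delta}/(1-\epsilon)$, by the bound for unrestricted keys in the proof of [7, Theorem 1]. ∎

*Proof of Theorem 4.* The upper bounds come from Theorem 2.

*The logarithmic law.* After a reflection if necessary, $\lambda=\sup\phi'<\infty$. For $x\ge0$ we have $0\le\xi'_x\le\lambda-\phi'$. Hence
$$|\xi_x(Z)-\xi_x(1)|\le H:=|\lambda(Z-1)-\phi(Z)+\phi(1)|,$$
and $\mathbb E[H]<\infty$. Fix $\tau>0$ with $\mathbb P\{H\ge\tau\}+e^{-\tau}\le\epsilon$.

Let $M=\lfloor n/K\rfloor$, and choose $x$ with $\xi_x(1)=\ln M+2\tau$. Give each pair $(m,k)$ its own position, and let its codeword be $x$ there and zero elsewhere. The receiver looks for a unique codeword, among those of the key, with likelihood ratio above $Me^\tau$. By Markov's inequality, the error probability is at most $\mathbb P\{H\ge\tau\}+e^{-\tau}$.

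Jensen's inequality over the unused positions gives
$$D(P_{\mathbf Y}\|Q)=\mathbb E[\ln W(\mathbf Y)]\le\mathbb E\ln(1+e^{2\tau+H}/K).$$
This bound does not depend on $n$ and tends to zero as $K\to\infty$. Part 1 follows.

*The cube-root law.* Let $b>0$ and $\Delta>\Delta_0$, and take $V$ from Lemma 4 with $\theta=0$. If $M\to\infty$ and $\ln M=o(n^{1/3})$, the codewords of Lemma 5 satisfy Lemma 7 with $R_n=1$. Indeed, Lemma 1 gives $\mathbb E[(S_{\mathbf X_t}-t)^2]=o(1)$ and $\mathbb E[e^{S_{\mathbf X_t}}]\le e^{t+o(1)}$.

If $A_n=o(n^{1/3})$ along a subsequence, the choice $M=\lceil ne^{A_n}\rceil$ would contradict the definition of $A_n$. So $\liminf_nA_n/n^{1/3}>0$.

*The cube-root constant.* Fix $0<\delta<\Delta$, $0<\eta<1/3$, and $K\ge3$. Put
$$\tau=\eta\ln K,\qquad c=\ln K-3\tau,\qquad\nu=\frac{c^2}{2\ln\ln K}.$$
Let $X$ be uniform on $[0,a]$ with probability $\alpha$, and zero otherwise, where
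$$nb\alpha^2a/6=\delta,\qquad n\sigma^2\alpha a^2/3=\nu.$$
The tail function of this law attains equality in (16). Both $a$ and $\alpha$ are of order $n^{-1/3}$, and Lemma 6 applies with
$$s_n\sim\frac{nb\alpha a}2=\Big(\frac{9b^2n\delta\nu}{4\sigma^2}\Big)^{1/3}.\tag{26}$$
Take $M=\lceil\exp(s_n+3n^{0.3})\rceil$ and $t=\ln M+2\tau$. Draw all codewords as independent copies of $\mathbf X_t$, and write $S=S_{\mathbf X_t}$.

The entries of $\mathbf X_t$ tend uniformly to zero. The variance of $\sum_{i\le n_1}X_i^2$ before conditioning is at most $n\alpha a^4\to0$, so $\sigma^2\|\mathbf X_t\|^2\to\nu$ in mean. By Lemma 1, $S-t\Rightarrow\sqrt\nu\,\zeta$, with bounded second moments.

The function $r=\mathbb E[\ell_X]$ is at least $1-\alpha$, so
$$r\ln r-r+1\le\frac{(r-1)^2}{2(1-\alpha)}.$$
By part 4 of Lemma 1, $\mathrm{Var}[r(Z)]\sim b\alpha^2a/3=2\delta/n$. Hence $\mathbb E_Q[R_n^2]\to e^{2\delta}$ and $\mathbb E_Q[R_n\ln R_n]\le\delta+o(1)$. By (25) and uniform integrability,
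$$\mathbb E_Q[\bar\ell_t^{\,2}]\le e^{2\delta}+o(1),\qquad\mathbb E_Q[\bar\ell_t\ln\bar\ell_t]\le\delta+o(1).$$

As in [13], Jensen's inequality over the unsent codewords bounds the mean divergence by
$$\mathbb E\ln\Big(\bar\ell_t(\mathbf Y)+\frac{e^S}N\Big)\le\mathbb E_Q[\bar\ell_t\ln\bar\ell_t]+\mathbb E\ln\Big(1+\frac{e^{-\tau}}{\bar\ell_t(\mathbf Y)}\Big)+\mathbb E[(S-\ln N+\tau)^+],$$
where $\mathbf Y=\mathbf X_t+\mathbf Z$. The middle term is at most $e^{-\tau}$. The last term tends to
$$\mathbb E[(\sqrt\nu\,\zeta-c)^+]\le\sqrt\nu\,e^{-c^2/(2\nu)}\le(2\ln\ln K)^{-1/2}.$$
With decoding threshold $Me^\tau$, the mean error probability is at most
$$\mathbb P\{S\le t-\tau\}+e^{-\tau}\mathbb E_Q[\bar\ell_t^{\,2}]\le\mathbb P\{\zeta\le-\tau/\sqrt\nu\}+e^{2\delta-\tau}+o(1).$$

As $n\to\infty$ and then $K\to\infty$, the divergence bound tends to $\delta<\Delta$ and the error bound tends to zero. Markov's inequality therefore gives an admissible code for every large $K$ and all sufficiently large $n$. Use (26), and let $\delta\uparrow\Delta$ and $\eta\downarrow0$. ∎

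## V. Examples

We return to the noise families considered in [7]. Lower bounds are for sufficiently large fixed $K$.

### A. Generalized Gaussian noise

Let $p_Z(z)\propto e^{-|z|^p}$ on $\mathbb R$, with $p\ge1$. Assumption 1 holds and $b=0$. The message length is bounded for $p>1$, which includes Gaussian noise. It is $\Theta(\ln n)$ for Laplace noise, $p=1$.

### B. Generalized gamma noise

Let $p_Z(z)\propto z^{\beta r-1}e^{-z^\beta}$ on $(0,\infty)$, with $\beta\ge1$. Assumption 1 holds if $\beta r=1$ or $\beta r>2$.

If $\beta r>2$, then $b=0$. The message length is $\Theta(\ln n)$ for $\beta=1$ and bounded for $\beta>1$.

If $\beta r=1$, then $b=\beta/\Gamma(1/\beta)$ and $J=\beta^2\Gamma(2-1/\beta)/\Gamma(1/\beta)$, so
$$\sigma^2/b^2=\Gamma(1/\beta)\,\Gamma(2-1/\beta)-1.$$
The message length is $\Theta(\sqrt n)$ at $\beta=1$ and $\Theta(n^{1/3})$ for every $\beta>1$. For half-Gaussian noise, $\beta=2$, the scale (13) is
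$$\bar A_n(K)=\Big(\frac{9\,n\Delta\,(\ln K)^2}{4(\pi-2)\ln\ln K}\Big)^{1/3}.$$

*Remark.* Replacing symmetric noise by its absolute value leaves $\mathrm{Var}[\ln p_Z(Z)]$, and hence the bound of [7], unchanged. With a fixed key, it raises the message length from $O(1)$ to $\Theta(n^{1/3})$ for Gaussian noise, and from $\Theta(\ln n)$ to $\Theta(\sqrt n)$ for Laplace noise.

## VI. Bounds on the Number of Keys

**Proposition 1.** *For all $\epsilon\in(0,1)$ and $K\ge1$, with $a=2/(3K\epsilon)$,*
$$\frac{1-\epsilon}3\ln\big(1+(1-\epsilon)^2a\big)\le\Delta_0(\epsilon,K)\le\frac a3+a^2.$$
*In particular, $\Delta_0\sim2/(9K\epsilon)$ when $\epsilon\to0$ and $K\epsilon\to\infty$.*

For example, let $\epsilon=10^{-3}$ and $\Delta=10^{-2}$. Then $\Delta_0(\epsilon,2^{14})>0.013$ and $\Delta_0(\epsilon,2^{15})<0.008$. Over exponential noise, a 14-bit key therefore supports only boundedly many messages, whatever the blocklength. A 15-bit key supports $\Theta(\sqrt n)$ nats.

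The next result replaces the sufficient key length $o(\sqrt n)$ of [7, Proposition 2], for exponential noise, by a necessary and sufficient condition.

**Proposition 2.** *For exponential noise and any sequence of positive integers $K_n$,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \max_{K\le K_n}\frac{A_n(\Delta,\epsilon,K)}{\sqrt{n\Delta}}=\begin{cases}\sqrt2,&K_n\to\infty,\\0,&\text{otherwise.}\end{cases}$$

Both propositions are proved in Appendix C.

## VII. Concluding Remarks

Reliability requires the log-likelihood ratio of the sent codeword to reach about $\ln M$. Covertness prevents it from greatly exceeding $\ln M+\ln K$. With a fixed key, the sender must therefore make this ratio large while keeping its fluctuations bounded. An exponential tail allows this through a few large pulses, and a jump of the density allows it through many small ones. Exponential noise has no fluctuations at all.

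We have not determined the cube-root constant at fixed $K$, the constant in the logarithmic law, or the exact order at $\Delta=\Delta_0$. The scale (13) is proved only with $n\to\infty$ taken before $K\to\infty$. The classification does not cover private randomness at the encoder or noise outside Assumption 1.

## Appendix A: Proof of Lemma 1

*Part 1.* Fix $R>0$. Let $H_R(z)$ be the supremum of $|\phi'(z+x)|$ over inputs with $|x|\le R$, so that $|\xi_x|\le|x|H_R$. By part 3 of Assumption 1, $\ln\phi$ is Lipschitz near infinity. Hence $H_R=O(\phi)$ there. Near a finite endpoint of $\mathcal S$, monotonicity of $\phi'$ gives $H_R\le|\phi'|+O(1)$.

Since $J<\infty$ and $\mathbb E[e^{\phi(Z)/2}]<\infty$, we have $\mathbb E[H_R(Z)^2]<\infty$. This gives the second-moment bound. By dominated convergence, $\mu$ is continuous and
$$\xi_x(Z)/x\to\phi'(Z)\quad\text{almost surely and in }L^2\text{ as }x\to0.\tag{27}$$
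In particular, $\mu(x)=bx+o(x)$.

Now let $b=0$, and put $\rho=e^{-\xi_x(Z)/2}-1$. Since $\int_{\mathcal S}((\sqrt{p_Z})')^2=J/4$,
$$\mathbb E[\rho^2]=\int_{\mathcal S}\big(\sqrt{p_Z(z+x)}-\sqrt{p_Z(z)}\big)^2dz\le Jx^2/4.$$
On the line, $\mathbb E[(1+\rho)^2]=1$. On the half-line it equals $1-\mathbb P\{Z\le x\}=1-O(x^2)$, because $p_Z(z)\le Jz/4$ by Cauchy–Schwarz. In both cases $\mathbb E[\rho]=O(x^2)$. The elementary bound $\xi_x+2\rho\le\xi_x^2+\rho^2$ now gives $0\le\mu(x)=O(x^2)$.

*Part 2.* By (27), $S_{\mathbf x}-\mu(\mathbf x)$ differs from $\sum_ix_i(\phi'(Z_i)-b)$ by a centered variable of variance $o(\|\mathbf x\|^2)$. Lindeberg's theorem applies to the latter sum.

*Part 3.* We have
$$\xi_x(z)-\xi_x(z')=\int_0^x\big(\phi'(z+s)-\phi'(z'+s)\big)ds,$$
and the integrand has constant sign. So the expectation in question is nondecreasing in $|x|$ on each side of zero. By (27) and Fatou's lemma, its ratio to $x^2$ has limit inferior at least $2\sigma^2$ as $x\to0$. These two facts give the claim.

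*Part 4.* For $0<x\le x'\le1$,
$$\mathbb E[\ell_x(Z)\ell_{x'}(Z)]=\mathbb E[e^\omega],\qquad\omega=\phi(Z+x')-\phi(Z+x'-x).$$
Convexity gives $x\phi'(Z)\le\omega\le x\phi'(Z+x')$, so $\mathbb E[\omega]=(b+o(1))x$. Also $|\omega|\le xH_1(Z)$ and $\omega^+\le Cx(1+\phi(Z)^+)$ for a constant $C$. Hence, for small $x$,
$$0\le\mathbb E[e^\omega-1-\omega]\le\mathbb E[\omega^2e^{\omega^+}]=O(x^2).$$
This proves the covariance formula. The second formula is the case $x=x'$. ∎

## Appendix B: Proof of Lemma 4

Write $\Psi(u)=u\pi_V+\psi_V(u)$, so that $\max\{0,u-u^2\mathbb E[V]/2\}\le\Psi(u)\le u$. By Jensen's inequality and $e^{-x}\le1-x+x^2/2$, the integrand of (5) lies between zero and
$$\min\Big\{u^{-2},\ \tfrac12\big(\mathbb E[V]+\mathbb E[(1+G_\theta)^2]\big)\Big\}.\tag{28}$$

*Making $V$ regular.* Suppose that $V$ satisfies (24). Replacing $V$ by $\min\{V,R\}$ does not decrease $\psi_V$, nor $\Lambda_V(t)$ for $t<R$. So (24) is preserved for large $R$. Next raise all values in $(0,\delta)$ to $\delta$. This leaves $\Lambda_V(t)$ unchanged for $t\ge\delta$, and changes $\psi_V(u)$ by an amount that vanishes as $\delta\downarrow0$. By (28) and dominated convergence, (24) is preserved for small $\delta$.

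*The case $\theta<\theta^*$.* Some $V$ meets the constraints in (8) at some $\theta'>\theta$, and necessarily $\mathbb P\{V>0\}>0$. The variable $G_{\theta'}$ has the law of $G_\theta$ times an independent nonconstant factor of mean one. Thus $\mathbb E[e^{-cG_\theta}]<\mathbb E[e^{-cG_{\theta'}}]$ for all $c>0$, and (24) holds at $\theta$. Taking $\theta=0$ shows that $\theta^*>0$ implies $\Delta>\Delta_0$.

*The case $\Delta>\Delta_0$.* Take $V$ with $\mathsf D(V,0)<\Delta$ and $\mathsf C(V,0)\ge1-\epsilon$. For $c>1$,
$$\mathsf C(cV,0)=Kc\int_0^\infty\big(1-e^{-\Lambda_V(t)/(Kc)}\big)dt>\mathsf C(V,0),$$
$$\mathsf D(cV,0)=c\int_0^\infty\big(e^{-\Psi(u)/c}-e^{-u/c}\big)\frac{du}{u^2}.$$
For $u\le1$, the last bracket is at most $u-\Psi(u)\le e\,(e^{-\Psi(u)}-e^{-u})$. For $u>1$, it is at most one. So $\mathsf D(cV,0)\to\mathsf D(V,0)$ as $c\downarrow1$.

Hence some regular variable satisfies (24) at $\theta=0$. By (28) and Fatou's lemma, it does so for small $\theta>0$ as well. Thus $\theta^*>0$. ∎

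## Appendix C: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\mathsf C(V,0)\ge1-\epsilon$. With $\Psi$ as in Appendix B,
$$e^{-\Psi(u)}-e^{-u}\ge e^{-u}(u-\Psi(u))=ue^{-u}\int_0^\infty\Lambda_V(t)(1-e^{-ut})\,dt.$$
Integrating against $u^{-2}du$ gives
$$\mathsf D(V,0)\ge\int_0^\infty\Lambda_V(t)\ln(1+t)\,dt.$$

Put $F=K(1-e^{-\Lambda_V/K})$, so that $\Lambda_V\ge F+F^2/(2K)$. Since $\int\Lambda_V\le1$ and $\int F\ge1-\epsilon$, we get $\int F^2\le2K\epsilon$. Apply (15) with parameter $a'=(1-\epsilon)^2a$, and use $\min\{1,t/a'\}\le\ln(1+t)/\ln(1+a')$. The result is
$$1-\epsilon\le\frac23(1-\epsilon)+\frac{\mathsf D(V,0)}{\ln(1+a')},$$
which is the lower bound.

For the upper bound, let $V$ have density $2v/a^2$ on $(0,a)$. Then $\Lambda_V(t)=2(a-t)^+/a^2$, and
$$\mathsf C(V,0)\ge\int\Lambda_V-\frac1{2K}\int\Lambda_V^2=1-\epsilon.$$
By the identity behind (3), $\mathsf D(V,0)=\mathbb E[U\ln U]$, where $U$ is compound Poisson with Laplace transform $e^{-\psi_V}$. The first four cumulants of $U$ are $1$, $2a/3$, $a^2/2$, and $2a^3/5$. The inequality
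$$(1+x)\ln(1+x)\le x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}3,\qquad x\ge-1,$$
gives $\mathsf D(V,0)\le a/3+4a^2/9+2a^3/15$. This suffices for $a\le1$. For $a>1$, use $\mathbb E[U\ln U]\le\mathrm{Var}[U]=2a/3$. ∎

*Proof of Proposition 2.* Suppose that $K_n$ is bounded along a subsequence. By Proposition 1, $\Delta_0(\epsilon,K)\to\infty$ as $\epsilon\downarrow0$ for each $K$. For small $\epsilon$, Theorem 1 then bounds the message length along that subsequence, so the limit is zero.

Suppose that $K_n\to\infty$. Fix $\epsilon$ and $\theta<\sqrt{2\Delta}$, and let $V$ be the constant $K^{-1/2}$. As $K\to\infty$, dominated convergence and (28) give
$$\mathsf D(V,\theta)\to\mathbb E[G_\theta\ln G_\theta]=\theta^2/2<\Delta,\qquad\mathsf C(V,\theta)=\sqrt K\,\mathbb E\big[1-e^{-G_\theta/\sqrt K}\big]\to1.$$
So $\theta^*\ge\theta$ for some fixed $K$, and by Theorem 3 the limit is at least $\sqrt2$. It is at most $\sqrt2$, which is the value for unrestricted keys [7, Section V-A]. ∎
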